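# Sharp support and near-optimal concentration of Gaussian process priors for dynamic relational data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-varying networks on $V$ units are often modeled through inner products of $H$ latent coordinates that follow Gaussian processes. Durante and Dunson showed that their prior of this form has large support when $H\ge V$. We show that large support holds if and only if $H\ge V-2$, and we quantify it. If the log-odds are $\beta$-Hölder in time and have latent dimension $r$, then with a matched or random length scale a uniform-in-time $\epsilon$-neighborhood has prior mass at least $\exp(-CVr\epsilon^{-1/\beta})$, up to logarithms in the exponent. No prior does better. Nothing is assumed about the regularity of the true coordinates or about eigenvalue gaps. The proof uses a few spare dimensions to construct smooth coordinates where the true ones are rough. We deduce posterior contraction at the minimax rate, up to logarithms, adaptively in smoothness, latent dimension and sparsity.

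## 1 Introduction

Relations among $V$ units that are recorded repeatedly give a sequence of symmetric binary matrices, from which one wants to learn how the link probabilities evolve. Durante and Dunson (2013) write the log-odds of each link as a baseline plus an inner product of $H$ latent coordinates. The coordinates have Gaussian process priors, with scales shrunk by the multiplicative gamma process of Bhattacharya and Dunson (2011). Their main theorem says that, for $H\ge V$, every uniform neighborhood of a continuous path of log-odds has positive prior probability. It does not say how many coordinates are needed, or how large this probability is. The second quantity governs how fast the posterior learns.

Rates have since been obtained for related priors. Zhao et al. (2024) prove near-minimax contraction of fractional posteriors under Gaussian random walks. They treat dense networks of known, fixed dimension, whose latent positions have bounded first differences. Loyal (2024) notes that the theory for Gaussian process priors had stopped at large support. For a variational fractional posterior based on splines and $T$ observed networks, he obtains squared error of order $(VT)^{-2/5}$, assuming density, known dimension and Lipschitz trajectories. Loyal (2025) studies a Gibbs posterior for dynamic random dot product graphs, assuming bounded first differences and a lower bound on singular values. These rates use only first-order smoothness, and they impose it on coordinates that are not identified.

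Outside the Bayesian literature, smoothness can be imposed on the matrix itself. Zhou (2018) obtains near-minimax rates for completing a Hölder matrix function which, together with its derivatives, has low rank. His estimator fits matrix polynomials directly. A latent space prior must instead generate smooth factors, and factorization can halve the smoothness. For this reason the theory of rescaled Gaussian processes (van der Vaart and van Zanten, 2009), applied to the true coordinates, does not give the optimal rate.

We first find the exact number of coordinates required for large support. We then show that a smooth path of latent dimension $r$ can be approximated, at the rate given by its own smoothness, with $O(r)$ regular coordinates. This gives a support theorem with nearly optimal dependence on $V$, $r$ and the radius. The resulting contraction rates cover every order of smoothness, unknown and growing dimension, sparse networks, and ordinary as well as fractional posteriors.

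Section 2 contains the representation and support results, and Section 3 treats posterior contraction. Section 4 discusses limitations. The longer proofs are in the Appendix.

## 2 Dynamic Latent Space Model and Its Support

### 2.1 Notation and Motivation

Let $V\ge3$, $J=1_V1_V'$ and $g(s)=1/(1+e^{-s})$. The observations $y_{ij,t}$, $i>j$, are independent Bernoulli variables with means $\pi_{ij}(t)=g\{s_{ij}(t)\}$, where
$$S(t)=\mu(t)J+X(t)X(t)'. \tag{1}$$
The $V\times H$ matrix $X(t)$ has rows $x_i(t)'$ and entries $x_{ih}(t)$.

The diagonal of $S(t)$ does not enter the likelihood, so we measure symmetric matrices by
$$\|A\|_{\max}=\max_{i>j}|A_{ij}|,\qquad \|A\|_{\rm av}^2=\binom V2^{-1}\sum_{i>j}A_{ij}^2 .$$
The theorems of Durante and Dunson (2013) must also be read off the diagonal. Indeed, a matrix of the form (1) has at most one negative eigenvalue, so it cannot approach $-I_V$.

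We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\succeq$ for the positive semidefinite order. For $\beta>0$, put $k=\lceil\beta\rceil-1$ and
$$[f]_\beta=\sup_{t\ne u}\frac{|f^{(k)}(t)-f^{(k)}(u)|}{|t-u|^{\beta-k}}.$$

### 2.2 Latent space representations

We begin with arbitrary continuous paths. For a single matrix without a baseline, this is the minimum rank problem of factor analysis. The results of Reiersøl and Shapiro on that problem, reviewed by Ning et al. (2015), describe when $V-1$ factors are needed, and they yield the static form of part (a) below.

**Theorem 1.** *Let $\mathcal T\subset\mathbb R$ be compact and nonempty.*

*(a) Every continuous symmetric $S^*(t)$, $t\in\mathcal T$, agrees off the diagonal with a path (1) in which $H=V-2$, $\mu$ is constant and $X$ is continuous.*

*(b) Let $s^\dagger_{ij}=-ij$. If $H\le V-3$, then $\|\mu J+XX'-S^\dagger\|_{\max}\ge1/(8V)$ for all $\mu\in\mathbb R$ and $X\in\mathbb R^{V\times H}$.*

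**Proof.** (a) Choose $\mu$ so that $A_{ij}(t)=s^*_{ij}(t)-\mu\ge2$ for all $t$ and $i\neq j$, and put $A_{ii}=0$. Partition $A$ into blocks $A^{11},A^{12},A^{21},A^{22}$, separating the first three units from the rest. For a large constant $\nu$, the matrix $G=A^{22}+\nu I$ is positive definite and $B=A^{12}G^{-1}A^{21}$ has entries in $[-1,1]$, for all $t$.

For $\{i,j,l\}=\{1,2,3\}$, set $b_{ij}=A_{ij}-B_{ij}\ge1$ and $v_i=(b_{ij}b_{il}/b_{jl})^{1/2}$. Then $v_iv_j=b_{ij}$, so
$$X=\begin{pmatrix}v&A^{12}G^{-1/2}\\0&G^{1/2}\end{pmatrix}$$
is continuous, has $V-2$ columns, and satisfies $XX'=A$ off the diagonal.

(b) Suppose the distance is less than $1/(8V)$. The Gram matrix of the vectors $z_i=(x_i',i)'\in\mathbb R^{H+1}$ is $\Gamma=-\mu J+D+E$. Here $D$ is diagonal with $D_i=|z_i|^2+\mu$, and $E$ has zero diagonal and $\|E\|_{\max}<1/(8V)$. In particular, $E$ has operator norm less than $1/8$.

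If $\mu\ge0$, then every $D_i\ge1$. So $D+E$ is positive definite and $\operatorname{rank}\Gamma\ge V-1$.

If $\mu<0$, the inequality $D_i+D_j-2E_{ij}=|z_i-z_j|^2\ge1$ shows that at most one $D_i$ is below $1/4$. Deleting one row and the same column leaves a positive definite matrix, so again $\operatorname{rank}\Gamma\ge V-1$. In both cases $H+1\ge V-1$. ∎

We now turn to paths of smaller dimension, observed on $[0,1]$. Fix $\beta>0$ and $L\ge3$. For an integer $1\le r\le V$ and a sparsity level $0<\rho\le1$, let $\mathcal S$ be the class of matrix functions $S^*$ on $[-1,2]$ with the following two properties.

- **(A1)** For each $t$, $S^*(t)=\mu^*(t)J+X^*(t)X^*(t)'$ for some $X^*(t)\in\mathbb R^{V\times r}$, with $|x_i^*(t)|^2\le Lr$ and $|\mu^*(t)-\log\rho|\le L$.
- **(A2)** $[s^*_{ij}]_\beta\le L$ for all $i,j$.

Let $\mathcal S^{\rm off}\supset\mathcal S$ be the class in which (A2) is required only for $i\ne j$. There, smoothness concerns only identified quantities.

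Throughout, $C$ and $c$ are positive constants that may change from line to line. For $\mathcal S$ they depend only on $\beta$, $L$ and the fixed parameters $a_1,a_2,\alpha$ introduced below. **Every result stated for $\mathcal S$ also holds for $\mathcal S^{\rm off}$, with constants that may depend on $r$.** For $\mathcal S$ we put
$$q=4\lceil\beta\rceil(r+1).$$
For $\mathcal S^{\rm off}$, $q$ is a larger integer that depends only on $\beta$ and $r$.

With $r=V$ and $\rho=1$, the class $\mathcal S$ covers all off-diagonal paths that are bounded by $L$ and satisfy (A2): take every diagonal entry equal to $LV$.

The functions $\mu^*$ and $X^*$ need not be continuous. Even continuous coordinates can be much rougher than the log-odds. For example, let $\varphi$ be a smooth bump and $v$ a vector of signs. The path $\delta^\beta\varphi(t/\delta)^2vv'$ has bounded $\beta$-seminorms as $\delta\to0$, whereas its factor $\delta^{\beta/2}\varphi(t/\delta)v$ has unbounded seminorms of every order above $\beta/2$. The next theorem shows that this loss does not affect the approximation rate.

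**Theorem 2.** *Let $S^*\in\mathcal S$, let $K\ge2$ be an integer, and put $\mu_0=\log\rho-L$. There is a smooth $X^\circ:\mathbb R\to\mathbb R^{V\times q}$, vanishing outside $[-1,2]$, with*
$$|x_i^\circ(t)|^2\le Cr,\qquad \Big|\frac{d^l}{dt^l}x^\circ_{ih}(t)\Big|\le\sqrt r\,C^{l+1}K^l(l!)^2\quad(l\ge0), \tag{2}$$
*such that $S^\circ=\mu_0J+X^\circ X^{\circ\prime}$ satisfies, for all $t\in[0,1]$,*
$$\|S^\circ(t)-S^*(t)\|_{\rm av}\le CK^{-\beta},\qquad\|S^\circ(t)-S^*(t)\|_{\max}\le CrK^{-\beta}.$$

The proof interpolates $S^*-\mu_0J$ locally, restores positivity by a small correction of low rank, and factorizes the resulting matrix polynomial. Gluing local squares through a partition of unity is familiar from scalar sums of squares (Fefferman and Phong, 1978; Bony, 2005). Here the correction has to preserve low rank, and its average size has to be independent of $V$ and $r$.

### 2.3 Prior Specification and Support

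In the prior $\Pi$ of Durante and Dunson (2013), $\tau_h=\prod_{l\le h}\vartheta_l$, where $\vartheta_1\sim{\rm Ga}(a_1,1)$ and $\vartheta_l\sim{\rm Ga}(a_2,1)$, $l\ge2$, are independent. Given these variables,
$$x_{ih}\sim{\rm GP}\big(0,\tau_h^{-1}e^{-\kappa_X(t-u)^2}\big),\qquad\mu\sim{\rm GP}\big(0,e^{-\kappa_\mu(t-u)^2}\big)$$
independently. Their large support theorem has the following sharp form.

**Theorem 3.** *Let $\mathcal T$ be compact and nonempty, and let $a_1,a_2,\kappa_X,\kappa_\mu>0$. Then*
$$\Pi\Big(\sup_{t\in\mathcal T}\|S(t)-S^*(t)\|_{\max}<\epsilon\Big)>0$$
*for every continuous symmetric $S^*$ and every $\epsilon>0$ if and only if $H\ge V-2$.*

**Proof.** Necessity follows from Theorem 1(b). For sufficiency, pad the representation in Theorem 1(a) with zero columns. A squared exponential process has full support in $C(\mathcal T)$, by facts (G1) and (G2) of the Appendix and the density of band-limited functions. Given the $\tau_h$, the $VH+1$ processes are independent, so they lie in any prescribed uniform neighborhoods with positive probability. The map (1) is continuous, and integrating over the $\tau_h$ completes the proof. ∎

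**Corollary 4.** *The induced prior charges every uniform neighborhood of every continuous path of link probabilities in $(0,1)$ if and only if $H\ge V-2$.*

**Proof.** Composition with $g$ is a homeomorphism from $C(\mathcal T,\mathbb R)$ onto $C(\mathcal T,(0,1))$. ∎

From now on $\mathcal T=[0,1]$ and $a_2\ge2$, which includes the values $a_1=a_2=2$ used by Durante and Dunson. Write $\Pi_{H,\lambda}$ for the prior with $\kappa_X=\kappa_\mu=\lambda^2$, and let
$$\Pi_H=\int_0^\infty\Pi_{H,\lambda}\,e^{-\lambda}\,d\lambda .$$
Our main result replaces positivity by a bound that is optimal up to logarithms.

**Theorem 5.** *(a) Let $S^*\in\mathcal S$, $H\ge q$, $0<\epsilon\le1/2$ and $\ell=\log\{V/(\rho\epsilon)\}$. Put $\lambda_\epsilon=C_0\epsilon^{-1/\beta}\ell^2$, for a suitable constant $C_0$. For every $\lambda\in[\lambda_\epsilon,2\lambda_\epsilon]$,*
$$\Pi_{H,\lambda}\Big(\sup_{t\in\mathcal T}\|S(t)-S^*(t)\|_{\rm av}\le\epsilon,\ \ \sup_{t\in\mathcal T}\|S(t)-S^*(t)\|_{\max}\le r\epsilon\Big)\ge\exp\big(-CVr\epsilon^{-1/\beta}\ell^4\big).$$
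*The same bound holds under $\Pi_H$, for all $0<\epsilon\le1/2$.*

*(b) For every prior $\Pi'$ on continuous symmetric matrix paths and every $0<\epsilon\le c$, there is $S^*\in\mathcal S$ with*
$$\Pi'\Big(\sup_{t\in\mathcal T}\|S(t)-S^*(t)\|_{\rm av}\le\epsilon\Big)\le\exp\big(-cVr\epsilon^{-1/\beta}\big).$$

The required number of columns does not grow with $V$. The bound in (a) is also independent of $H$, so the shrinkage prior removes any number of superfluous columns without changing the order of the exponent.

## 3 Posterior contraction

Suppose that networks are observed at the times $\mathcal T_0=\{1/T,2/T,\dots,1\}$, giving $n=T\binom V2$ binary variables. Let $\mathcal S_+$ consist of those $S^*\in\mathcal S$ whose link probabilities on $[0,1]$ are at most $\rho$. For $\rho=1$ this is no restriction.

We use the Hellinger loss, normalized for sparsity:
$$d^2(\pi,\pi^*)=\frac1{\rho n}\sum_{t\in\mathcal T_0}\sum_{i>j}\mathsf h^2\{\pi_{ij}(t),\pi^*_{ij}(t)\},$$
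where $\mathsf h^2(u,v)=(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2$. Define
$$\epsilon_n^2=\min\Big\{\Big(\frac r{\rho VT}\Big)^{2\beta/(2\beta+1)},\ \frac r{\rho V}\Big\}.$$

We consider two posteriors. The first, $\Pi_H^{(\alpha)}(\cdot\mid Y)$, combines $\Pi_H$ with the likelihood raised to a fixed power $\alpha\in(0,1)$.

The second is the ordinary posterior under a prior $\widetilde\Pi$. This prior draws positive integers $(H,\lambda)$ with probability proportional to $\exp(-VH\lambda\log^2n)$, and then draws from $\Pi_{H,\lambda}$ conditioned on $\min_h\tau_h\ge1/n$. Neither construction uses $\beta$, $L$, $r$ or $\rho$, except that the first needs $H$ to be large enough.

**Theorem 6.** *Assume that $r\le\rho VT$, and that either $\rho=1$ or $r\epsilon_n\le1$. Let $\mathbb E$ denote expectation under $S^*$.*

*(a) For every $H\ge q$,*
$$\sup_{S^*\in\mathcal S_+}\mathbb E\int d^2(\pi,\pi^*)\,d\Pi_H^{(\alpha)}(\pi\mid Y)\le C\epsilon_n^2\log^4n .$$

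*(b) For the ordinary posterior,*
$$\sup_{S^*\in\mathcal S_+}\mathbb E\,\widetilde\Pi\big\{d^2(\pi,\pi^*)>C\epsilon_n^2\log^4n\mid Y\big\}\le\frac C{V\log^4n}.$$

*(c) Every estimator $\hat\pi$ satisfies $\sup_{S^*\in\mathcal S_+}\mathbb E\,d^2(\hat\pi,\pi^*)\ge c\epsilon_n^2$.*

For dense networks, fixed $r$ and $\beta=1$, the first term of $\epsilon_n^2$ is $(VT)^{-2/3}$. This is the order that Zhao et al. (2024) obtain for Lipschitz coordinates. Theorem 6 attains it up to logarithms when only the log-odds are Lipschitz, and it gives a better exponent for every $\beta>1$.

For dense networks the theorem covers all $r\le V$. For fixed $r$ it gives consistency once $\rho VT$ exceeds a suitable power of $\log n$, even if the expected degrees in each network tend to zero. The first term of the rate is the network analogue of the rate of Zhou (2018).

## 4 Discussion

The prior of Durante and Dunson has full support exactly when $H\ge V-2$. For smooth paths of dimension $r$, a multiple of $r$ columns suffices to give each neighborhood nearly the largest mass that any prior can guarantee. The spare columns allow the prior to exploit the smoothness of the log-odds even where eigenvalues vanish or cross.

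The results have several limitations.

- We have not optimized the logarithmic factors or the value of $q$. We also keep $L$ fixed, whereas Zhao et al. (2024) track the size of the increments.
- The truth must extend beyond the observation window. This is a restriction: the path $t\,vv'$ has no differentiable positive semidefinite continuation to $t<0$.
- The quantitative results need a length scale that is random or matched to the radius.
- The ordinary posterior is treated only under the complexity prior and truncation that define $\widetilde\Pi$. We do not know whether Theorem 6(b) holds under $\Pi_H$.

## Appendix

### A.1 Proof of Theorem 2

By (A1), $G=S^*-\mu_0J$ is positive semidefinite, has rank at most $r+1$, and has diagonal entries at most $3Lr$. Put $\eta=K^{-\beta}$. Fix $j\in\{0,\dots,K\}$ and write $G_j(u)=G\{(j+u)/K\}$ for $u\in[-2,2]$.

**Step 1: interpolation.** Let $P$ be the matrix polynomial of degree at most $k$ that interpolates $G_j$ at $k+1$ fixed points of $[-2,2]$, one of which is $0$. Put $R=G_j-P$.

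By Lagrange's formula, the entries of $P(u)$ are bounded by $Cr$. Its columns lie in a subspace $U$ that does not depend on $u$ and has dimension $m\le(k+1)(r+1)$.

Interpolation reproduces polynomials of degree at most $k$. Applying it to the Taylor remainder shows that every entry subject to (A2) satisfies
$$|R_{il}(u)|\le C\eta,\qquad\text{and, if }k\ge1,\quad|\dot R_{il}(u)|\le C\eta, \tag{3}$$
where the dot denotes differentiation in $u$.

We next construct a constant symmetric matrix $E$ such that
$$Q(u):=P(u)+E\succeq0\ \text{ on }[-2,2],\qquad\|E\|_{\rm av}\le C\eta,\quad\|E\|_{\max}\le Cr\eta,\quad E_{ii}\le Cr, \tag{4}$$
and such that the columns of $Q(u)$ lie in a fixed subspace of dimension at most $q/2$. If $k=0$ or $m=0$, take $E=0$. Otherwise, let $F$ be a $V\times m$ basis matrix of $U$, with rows $f_i'$.

**Step 2: the correction for $\mathcal S$.** We use the optimal design weights of Kiefer and Wolfowitz (1960). Let $w^0$ maximize $\det M(w)$ over probability vectors, where $M(w)=\sum_iw_if_if_i'$. Differentiating $\log\det M$ toward the $i$th vertex of the simplex gives $f_i'M(w^0)^{-1}f_i\le m$.

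Set $w_i=(w_i^0+1/V)/2$, $\Omega=\operatorname{diag}(w)$ and $\Phi=FM(w)^{-1/2}$. Then $\Phi'\Omega\Phi=I_m$. Since $M(w)\succeq M(w^0)/2$, each row of $\Phi$ has squared norm at most $2m$.

Define
$$A(u)=\Phi'\Omega P(u)\Omega\Phi,\qquad B(u)=\Phi'\Omega R(u)\Omega\Phi .$$
The map $\Phi\Phi'\Omega$ is the identity on $U$, so $P=\Phi A\Phi'$. Also $A+B\succeq0$, because $G_j\succeq0$, and $B(0)=0$. The columns of $\Omega^{1/2}\Phi$ are orthonormal and $\sum_{i,l}w_iw_l=1$, so (3) gives
$$\|\dot B\|_F\le\|\Omega^{1/2}\dot R\,\Omega^{1/2}\|_F\le C\eta .$$

Let
$$E_0=\int_{-2}^2\{\dot B(u)^2\}^{1/2}du .$$
Since $\{\dot B^2\}^{1/2}\succeq\pm\dot B$, we have $E_0\succeq B(u)$ for every $u$. Hence $A(u)+E_0\succeq0$. Moreover $\|E_0\|_F\le C\eta$.

Take $E=\Phi E_0\Phi'$. Then $Q\succeq0$, the columns of $Q$ lie in $U$, and
$$\frac{\|E\|_F}{2V}\le\|\Omega^{1/2}E\,\Omega^{1/2}\|_F=\|E_0\|_F,\qquad|E_{il}|\le2m\|E_0\|_F\quad\text{for all }i,l.$$
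As $\|E\|_{\rm av}\le2\|E\|_F/V$, this proves (4). In this case the subspace has dimension $m\le q/4$.

**Step 3: the correction for $\mathcal S^{\rm off}$.** Constants may now depend on $r$. The matrix $R(u)$ has rank at most $m_1=(k+2)(r+1)$. Its off-diagonal entries are bounded by $C_1\eta$ and its diagonal entries by $C$.

Call an index $i$ *bad at $u$* if $|R_{ii}(u)|>m_1C_1\eta$. At most $m_1$ indices are bad at any $u$. Otherwise $R(u)$ would contain a strictly diagonally dominant, hence nonsingular, submatrix of order $m_1+1$.

Choose disjoint index sets $I_1,\dots,I_{m_1+2}$ successively. At each stage, select from the remaining rows of $F$ a basis of their span that has maximal volume. The selected set is empty if that span is zero. By Cramer's rule, each remaining row is a combination of the selected rows with coefficients in $[-1,1]$.

Put $Z=I_1\cup\dots\cup I_{m_1+1}$ and $I=I_{m_1+2}$. Let $\Psi$ be the $V\times|I|$ matrix whose $i$th row is zero for $i\in Z$ and otherwise holds the coefficients of $f_i$ in the basis indexed by $I$.

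Fix $u$ and $v\in\mathbb R^V$. Some $I_s$ with $s\le m_1+1$ contains no bad index. Expanding the rows indexed by $I$ in those indexed by $I_s$ gives a vector $\tilde v$, supported on $I_s$, with
$$\sum_{i\notin Z}v_if_i=\sum_{i\in I_s}\tilde v_if_i,\qquad|\tilde v|\le m|\Psi'v|.$$

Let $D_Z$ be the coordinate projection onto $Z$, and put $z=D_Zv+\tilde v$. Then $F'z=F'v$, so $z'Pz=v'Pv$. The vector $z$ is supported on $Z$, whose size is at most $m(m_1+1)$, and it agrees with $D_Zv$ at bad indices. Since $G_j\succeq0$,
$$v'P(u)v\ge-z'R(u)z\ge-C\eta|z|^2-C|D_Zv|^2\ge-C_2\big(\eta|\Psi'v|^2+|D_Zv|^2\big).$$
Thus $E=C_2(\eta\Psi\Psi'+D_Z)$ satisfies (4), because $D_Z$ affects only the diagonal. The columns of $Q$ lie in a fixed subspace of dimension at most $m(m_1+3)$. For $\mathcal S^{\rm off}$ we take $q=4(k+1)(r+1)(m_1+3)$, so this dimension is again at most $q/4$.

**Step 4: local factors.** The matrix Fejér–Riesz theorem (Rosenblum, 1968) states that a positive semidefinite matrix trigonometric polynomial of degree at most $k$ equals $\Theta(e^{\mathrm i\theta})\Theta(e^{\mathrm i\theta})^*$. Here $\Theta$ is a complex matrix polynomial of the same size and of degree at most $k$, and the star denotes the conjugate transpose.

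Apply this to $Q(2\cos\theta)$, written in an orthonormal basis of the fixed subspace. Map the factor back to $\mathbb C^V$, place its real and imaginary parts side by side, and substitute $\theta=\arccos(u/2)$. After padding with zeros, we obtain a real $V\times(q/2)$ matrix $\Gamma_j(u)$ with $\Gamma_j\Gamma_j'=Q$.

The rows of $\Gamma_j$ have squared norms $Q_{ii}\le Cr$, for all real $\theta$. Each entry is therefore a trigonometric polynomial in $\theta$, of degree at most $k$, with coefficients bounded by $C\sqrt r$. The function $\arccos(u/2)$ is analytic and bounded on the complex disc $|u|\le3/2$. By Cauchy's estimate, the $l$th derivative of each entry is at most $C\sqrt r\,2^ll!$ in absolute value on $[-1,1]$.

**Step 5: gluing.** Fix a smooth $\omega\ge0$, supported on $[-1,1]$, with
$$\sum_{j\in\mathbb Z}\omega(u-j)^2=1,\qquad|\omega^{(l)}|\le C^{l+1}(l!)^2 .$$
One such function is $\psi/\{\sum_j\psi(\cdot-j)^2\}^{1/2}$, where $\psi(u)=e^{-1/(1-u^2)}1_{|u|<1}$. Indeed, $\psi$ belongs to the Gevrey class of order two, which is closed under products and under composition with analytic functions (Rodino, 1993).

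With $j$ ranging over $0,\dots,K$, define
$$X^\circ(t)=\Big[\sum_{j\text{ even}}(\omega\Gamma_j)(Kt-j),\ \ \sum_{j\text{ odd}}(\omega\Gamma_j)(Kt-j)\Big].$$
Within each block the supports have disjoint interiors. The row bound in (2) follows, and Leibniz's rule gives the derivative bound. For $t\in[0,1]$,
$$X^\circ(t)X^\circ(t)'-G(t)=\sum_j\omega(Kt-j)^2\,(\Gamma_j\Gamma_j'-G_j)(Kt-j).$$
This is a convex combination of matrices of the form $E-R(u)$, so (3) and (4) give the error bounds. ∎

### A.2 Proof of Theorem 5(a)

Let $W$ be the centered Gaussian process on $[0,1]$ with covariance $e^{-\lambda^2(t-u)^2}$. Denote its reproducing kernel Hilbert space by $\mathbb H_\lambda$ and the unit ball of that space by $\mathbb B_\lambda$. Let $\mathbb B_\infty$ be the unit ball of $C[0,1]$, and note that $\mathbb B_\lambda\subset\mathbb B_\infty$.

We use four known facts. Facts (G1) and (G3) follow from Lemmas 4.1, 4.5 and 4.6 of van der Vaart and van Zanten (2009). Facts (G2) and (G4) follow from the Cameron–Martin formula and Borell's inequality; see van der Vaart and van Zanten (2008).

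- **(G1)** If $f\in L^2(\mathbb R)$ has compactly supported Fourier transform, its restriction to $[0,1]$ lies in $\mathbb H_\lambda$. If that support is contained in $[-\lambda,\lambda]$, then $\|f\|_{\mathbb H_\lambda}^2\le C\lambda\int f^2$.
- **(G2)** For $f\in\mathbb H_\lambda$ and $\delta>0$, $\Pr(\|W-f\|_\infty\le\delta)\ge e^{-\|f\|^2_{\mathbb H_\lambda}/2}\Pr(\|W\|_\infty\le\delta)>0$.
- **(G3)** Let $\lambda\ge1$ and let $\delta$ be below a universal constant. Then $\Pr(\|W\|_\infty\le\delta)\ge e^{-C\lambda\log^2(\lambda/\delta)}$, and $\mathbb B_\lambda$ is covered by $e^{C\lambda\log^2(1/\delta)}$ uniform balls of radius $\delta$.
- **(G4)** If $u>0$ and $\Pr(\|W\|_\infty\le\delta)\ge e^{-u^2/8}$, then $\Pr(W\notin u\mathbb B_\lambda+\delta\mathbb B_\infty)\le e^{-u^2/8}$.

**Lemma 7.** *Let $X^\circ$ have $q$ columns, vanish outside $[-1,2]$, and satisfy (2) for some $K\ge1$. Put $S^\circ=\mu_0J+X^\circ X^{\circ\prime}$. Let $H\ge q$, $\lambda\ge1$ and $\bar\ell=\log(V\lambda/\rho)$. There is a constant $C_3$ such that, if $\lambda\ge C_3K\bar\ell^2$, then*
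$$\Pi_{H,\lambda}\Big(\sup_{t\in[0,1]}\|S(t)-S^\circ(t)\|_{\max}\le(V\lambda)^{-\beta-1},\ \min_{h\le q}\tau_h\ge1\Big)\ge e^{-CVr\lambda\bar\ell^2}.$$

**Proof.** Put $\Lambda=V\lambda\ge3$ and $\delta=\Lambda^{-p}$. The integer $p$ is a large constant, chosen before $C_3$.

*Frequency truncation.* Let $f$ be an entry of $X^\circ$. Integrating by parts $l$ times gives $|\hat f(\xi)|\le C\sqrt r\,(CKl^2/|\xi|)^l$. Taking $l=\lfloor\{|\xi|/(eCK)\}^{1/2}\rfloor$ yields
$$|\hat f(\xi)|\le C\sqrt r\exp\{-c(|\xi|/K)^{1/2}\}.$$
Let $f^\lambda$ be obtained from $f$ by deleting the frequencies outside $[-\lambda,\lambda]$. For $C_3$ large, this bound and (G1) give
$$\|f-f^\lambda\|_\infty\le C\sqrt r\,Ke^{-c\sqrt{\lambda/K}}\le\delta,\qquad\|f^\lambda\|^2_{\mathbb H_\lambda}\le C\lambda\int f^2 .$$
By the first bound in (2), these squared norms sum to at most $C\lambda Vr$ over all entries.

The function $\mu_0\{\omega(t)^2+\omega(t-1)^2\}$ equals $\mu_0$ on $[0,1]$, and $|\mu_0|\le L+\bar\ell$. The same argument approximates it within $\delta$ by a function of squared norm at most $C\lambda\bar\ell^2$.

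*Scales.* Put $q_1=\min(H,q+4p)$. Require $\vartheta_h\in[1,1+1/q]$ for $h\le q$, and $\vartheta_h\in[\Lambda,\Lambda+1]$ for $q<h\le q_1$. This event has probability at least
$$(c/q)^q(ce^{-\Lambda})^{4p}\ge e^{-CVr\lambda\bar\ell^2}.$$
On it, $\tau_h\in[1,e]$ for $h\le q$, and $\tau_h\ge1$ for $h\le q_1$. We condition on such values of $\vartheta_1,\dots,\vartheta_{q_1}$.

*The first $q_1$ columns.* Require $\mu$ and the $x_{ih}$ with $h\le q$ to lie within $\delta$ of their truncated targets. Require also $\|x_{ih}\|_\infty\le\delta$ for $q<h\le q_1$. By independence, (G2) and (G3), the conditional probability of these events is at least
$$\exp\{-C\lambda Vr-C\lambda\bar\ell^2-C(Vq_1+1)\lambda\bar\ell^2\}\ge e^{-CVr\lambda\bar\ell^2}.$$

*The remaining columns.* If $H>q_1$, then $\tau_{q_1}^{-1/2}\le\delta^2$. Since $a_2\ge2$, the mean of $\vartheta_h^{-1/2}$ for $h\ge2$ is at most $\sqrt\pi/2<1$. The inequality $\|W\|_\infty\le|W(0)|+\int_0^1|\dot W|$ shows that $\|W\|_\infty$ has mean at most $1+\sqrt2\lambda$.

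Summing a geometric series, the conditional mean of $\sum_i\sum_{h>q_1}\|x_{ih}\|_\infty$ is at most $C\Lambda\delta^2$. This is at most $\delta/2$ for large $p$. The sum is therefore at most $\delta$ with probability at least $1/2$, independently of the first $q_1$ columns and of $\mu$.

On the intersection of these events, $|\mu(t)-\mu_0|\le2\delta$, and $x_i(t)$ is within $(2q+4p+1)\delta$ of $x_i^\circ(t)$ padded with zeros. Since $q\le Cr\le C\Lambda$,
$$\|S(t)-S^\circ(t)\|_{\max}\le Cp^2\Lambda^{2-p}\le\Lambda^{-\beta-1}$$
for large $p$. ∎

To prove Theorem 5(a), apply Theorem 2 with $K=\lceil C\epsilon^{-1/\beta}\rceil$, where $C$ is large enough that the two errors are at most $\epsilon/2$ and $r\epsilon/2$. For $\lambda\in[\lambda_\epsilon,2\lambda_\epsilon]$ we have $\bar\ell\le C\ell+\log(2C_0)$. Hence, for large $C_0$, both $\lambda\ge C_3K\bar\ell^2$ and $(V\lambda)^{-\beta-1}\le\epsilon/2$ hold. Lemma 7 now gives the bound under $\Pi_{H,\lambda}$.

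The exponential distribution gives $[\lambda_\epsilon,2\lambda_\epsilon]$ probability at least $e^{-2\lambda_\epsilon}$. This proves the bound under $\Pi_H$. ∎

### A.3 Proof of Theorem 6(a) and (b)

The passage from prior mass to contraction follows Zhang (2006) and Bhattacharya et al. (2019) for (a), and Ghosal and van der Vaart (2007) for (b). Put
$$K_n=\min\{T,(\rho VT/r)^{1/(2\beta+1)}\}\ge1,\qquad N=VrK_n\log^4n .$$
Then $\epsilon_n^2=rK_n/(\rho VT)$, so $N\asymp\rho n\epsilon_n^2\log^4n$. Also $\epsilon_n\le K_n^{-\beta}$, with equality when $K_n<T$.

**Prior mass.** Let $\mathcal B$ be the set of paths such that, for all $t\in\mathcal T_0$,
$$\|S(t)-S^*(t)\|_{\rm av}\le C\epsilon_n,\qquad\|S(t)-S^*(t)\|_{\max}\le Cr\epsilon_n .$$
If $K_n<T$, take $X^\circ$ from Theorem 2 with $K=\lceil K_n\rceil+1$. If $K_n=T$, take
$$X^\circ(t)=\sum_{u\in\mathcal T_0}\omega\{T(t-u)\}\,\big[X^*(u),\ \{\mu^*(u)-\mu_0\}^{1/2}1_V\big],$$
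padded to $q$ columns. This satisfies (2) with $K=T$. Since $\omega(0)=1$ and $\omega(\pm1)=0$, it gives $S^\circ=S^*$ on $\mathcal T_0$.

Because $1/\rho\le VT\le n$, Lemma 7 applies to all $\lambda\in[\lambda_n,2\lambda_n]$, where $\lambda_n=\lceil CK_n\log^2n\rceil$ and $C$ is large. In both cases $(V\lambda)^{-\beta-1}\le\epsilon_n$.

Under $\widetilde\Pi$, the pair $(q,\lambda_n)$ has probability at least $e^{-CN}$. For $H=q$, the event of Lemma 7 is contained in the conditioning event. Therefore
$$\Pi_H(\mathcal B)\ge e^{-CN},\qquad\widetilde\Pi(\mathcal B)\ge e^{-CN}. \tag{5}$$

**Likelihood moments.** Let $\mathcal L(S)$ be the log-likelihood ratio of $S$ to $S^*$. Consider one observation, with true log-odds $s^*$ and error $\Delta$. It contributes $g'(s^*)\Delta^2\le\rho\Delta^2$ to the variance of $\mathcal L$, where $g'$ is the derivative of $g$. It contributes $g'(\xi)\Delta^2/2$ to $-\mathbb E\mathcal L$, for some $\xi$ between $s^*$ and $s^*+\Delta$.

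Since $\log g'$ is 1-Lipschitz, $g'(\xi)\le\min(1/4,\rho e^{|\Delta|})$. On $\mathcal B$ this is at most $C\rho$, because $\rho=1$ or $r\epsilon_n\le1$. Hence
$$-\mathbb E\mathcal L(S)\le CN,\qquad\operatorname{var}\mathcal L(S)\le CN\qquad(S\in\mathcal B). \tag{6}$$

**Part (a).** Let $D(S)=-\log\mathbb Ee^{\alpha\mathcal L(S)}$. For $u,v\ge0$, the weighted arithmetic–geometric mean inequality gives
$$\alpha u+(1-\alpha)v-u^\alpha v^{1-\alpha}\ge\min(\alpha,1-\alpha)(\sqrt u-\sqrt v)^2 .$$
Thus $D(S)\ge\min(\alpha,1-\alpha)\rho n\,d^2(\pi,\pi^*)$. By Jensen's inequality,
$$\int D\,d\Pi_H^{(\alpha)}(\cdot\mid Y)\le\log\int e^{D+\alpha\mathcal L}d\Pi_H-\log\int e^{\alpha\mathcal L}d\Pi_H .$$
The first term on the right has nonpositive expectation, since $\mathbb Ee^{D+\alpha\mathcal L}=1$. In the second, restrict the integral to $\mathcal B$ and apply Jensen's inequality again. By (5) and (6), its expectation is at most $CN$. Dividing by $\rho n$ proves (a).

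**Part (b).** We may assume that $n$ exceeds any given constant, since otherwise the bound is trivial.

The average of $\mathcal L$ under $\widetilde\Pi(\cdot\mid\mathcal B)$ also satisfies the moment bounds (6). By (5) and the inequalities of Jensen and Chebyshev, there is $C_4$ such that
$$\int e^{\mathcal L}d\widetilde\Pi\ge e^{-C_4N} \tag{7}$$
outside an event of probability at most $C/N$.

Put $M=2C_4+4$. Since $N\le3n\log^4n$, we may assume $MN\le n^2$. Let $\mathcal F$ be the set of parameters for which
$$VH\lambda\log^2n\le MN,\qquad\mu\text{ and all }x_{ih}\text{ belong to }n^3\mathbb B_\lambda+n^{-7}\mathbb B_\infty .$$

The normalizing constant of the prior on $(H,\lambda)$ is at least $e^{-N}$, and $\sum_{H,\lambda\ge1}e^{-3H\lambda/2}<1$. So the first condition fails with prior probability at most $e^{N-MN/2}$.

When the first condition holds, $VH\lambda\le n^2$. By (G3) and (G4), each of the standardized processes $\mu$ and $\tau_h^{1/2}x_{ih}$ then lies in $n^2\mathbb B_\lambda+n^{-8}\mathbb B_\infty$, except with probability $e^{-n^4/8}$. Since $\tau_h^{-1/2}\le n$,
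$$\widetilde\Pi(\mathcal F^c)\le e^{N-MN/2}+(n^2+1)e^{-n^4/8}\le2e^{-(C_4+1)N}. \tag{8}$$

For each admissible $(H,\lambda)$, use (G3) to cover $n^3\mathbb B_\lambda$ at radius $n^{-7}$, and take products over the $VH+1$ functions. This covers $\mathcal F$ by at most $e^{C_5N}$ cells. Within a cell, the functions are bounded by $2n^3$ and vary by at most $4n^{-7}$. Each log-odds therefore varies by at most $20n^{-2}\le1/n$. The log-likelihood is 1-Lipschitz in each of the $n$ log-odds, so $\mathcal L$ varies by at most $1$ on a cell.

Let $M_1=4(C_4+C_5+1)$ and $\mathcal D=\{\rho n\,d^2(\pi,\pi^*)>M_1N\}$. From each cell that meets $\mathcal D$, select a point of $\mathcal D$. At such a point,
$$\mathbb Ee^{\mathcal L/2}=\prod(1-\mathsf h^2/2)\le e^{-M_1N/2},\qquad\text{so}\qquad\Pr(\mathcal L>-M_1N/2)\le e^{-M_1N/4}.$$
By a union bound, outside an event of probability $e^{-N}$,
$$\int_{\mathcal D\cap\mathcal F}e^{\mathcal L}d\widetilde\Pi\le e^{1-M_1N/2}.$$
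The corresponding integral over $\mathcal F^c$ has expectation $\widetilde\Pi(\mathcal F^c)$. Together with (7) and (8), this gives
$$\mathbb E\,\widetilde\Pi(\mathcal D\mid Y)\le C/N+Ce^{-N}.$$
Since $N\ge V\log^4n$, part (b) follows. ∎

### A.4 Proof of Theorems 5(b) and 6(c)

Both lower bounds use one family of paths, together with the Varshamov–Gilbert and Assouad lemmas (Tsybakov, 2009, Chapter 2). The family lies in $\mathcal S$, and hence also in $\mathcal S^{\rm off}$.

**The family.** Put $r_0=\min(r,\lfloor V/2\rfloor)\ge r/3$. Form disjoint groups of units $\mathcal G_1,\dots,\mathcal G_{r_0}$, each of size $v=\lfloor\lfloor V/2\rfloor/r_0\rfloor$. Then $V/6\le r_0v\le V/2$. Let $\mathcal A$ be the set of remaining units.

Take integers $1\le b\le T$ and put $K=\lfloor T/b\rfloor$. Fix a smooth $\varphi$, supported in $(0,1)$, with $0\le\varphi\le1$ and $\varphi=1$ on $[1/4,3/4]$. The functions
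$$\varphi_s(t)=\varphi\{(Tt-1/2)/b-s+1\},\qquad s=1,\dots,K,$$
have disjoint supports. Each is nonzero at no more than $b$ points of $\mathcal T_0$, and equals $1$ at no fewer than $b/3$ of them.

Let $\sigma=(\sigma_{ihs})$ be a binary array with $M=|\mathcal A|r_0K$ entries, and let $\gamma\in\{1,\sqrt{r_0}\}$. Define $S^\sigma$ by $\mu=\log\rho-3$ and
$$x_{ih}(t)=\frac\eta\gamma\sum_s\sigma_{ihs}\varphi_s(t)\quad(i\in\mathcal A),\qquad x_j(t)=\gamma e_h\quad(j\in\mathcal G_h),$$
where $e_h$ is the $h$th coordinate vector. Suppose that, for a small constant $c_0\le1$,
$$\eta(T/b)^\beta\le c_0,\qquad r_0\eta\le\gamma^2. \tag{9}$$

Every entry of $XX'$ with an index in $\mathcal A$ is then a combination of the $\varphi_s$, or of the $\varphi_s^2$, with coefficients in $[0,\eta]$. Its seminorm is at most $C\eta(T/b)^\beta\le L$. The other entries are constant, and all rows have squared norm at most $r$. Hence $S^\sigma\in\mathcal S$. If $\gamma=1$ or $\rho=1$, then $S^\sigma\in\mathcal S_+$.

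For $i\in\mathcal A$, $j\in\mathcal G_h$ and $t\in\mathcal T_0$ with $\varphi_s(t)=1$,
$$s^\sigma_{ij}(t)=\mu+\eta\sigma_{ihs}. \tag{10}$$
Thus each bit determines its own set of at least $vb/3$ log-odds.

**Theorem 5(b).** Here $T$ is only an auxiliary integer. Take
$$b=1,\qquad T=K=\lfloor(c_1/\epsilon)^{1/\beta}\rfloor,\qquad\gamma^2=r_0,\qquad\eta=c_0K^{-\beta}.$$
Then (9) holds. For small $\epsilon$ we have $K\ge4$, and so $M\ge8$.

The Varshamov–Gilbert lemma gives at least $2^{M/8}$ arrays at pairwise Hamming distance at least $M/8$. By (10), any two of them satisfy
$$\sup_{t\in\mathcal T}\|S^\sigma(t)-S^{\tilde\sigma}(t)\|^2_{\rm av}\ge\frac{Mv\eta^2}{8K\binom V2}\ge c\eta^2>4\epsilon^2,$$
provided $c_1$ is small. Their $\epsilon$-neighborhoods are disjoint. One of them therefore has $\Pi'$-probability at most $2^{-M/8}\le\exp(-cVr\epsilon^{-1/\beta})$.

**Theorem 6(c).** Take $b=\lceil T/K_n\rceil$ and $\eta=c_0\epsilon_n$. Let $\gamma^2=r_0$ if $\rho=1$, and $\gamma=1$ otherwise. The hypotheses and the inequality $\epsilon_n\le K_n^{-\beta}$ imply (9).

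Flipping one bit changes at most $vb$ observed log-odds by at most $\eta$. It changes at most $Vb$ others by at most $\eta^2/\gamma^2\le\eta/r_0$. All of these log-odds lie in $[\log\rho-3,\log\rho-2]$, where $g'\asymp\rho$. The Kullback–Leibler divergence between the two laws is therefore at most
$$C\rho b\,(v+V/r_0^2)\,\eta^2\le C\rho\,\frac T{K_n}\,\frac Vr\,c_0^2\epsilon_n^2=Cc_0^2 .$$
For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$.

The two values in (10) give probabilities whose squared Hellinger distance is at least $c\rho\eta^2$. Assouad's lemma now yields
$$\max_\sigma\mathbb E\,d^2(\hat\pi,\pi^\sigma)\ge\frac c{\rho n}\,M\,vb\,\rho\eta^2\ge c\epsilon_n^2,$$
since $|\mathcal A|\ge V/2$, $r_0v\ge V/6$ and $Kb\ge T/2$. ∎
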